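\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\conv}{conv}

\title{Simpler Parallel Algorithms for Convex Hulls in 2D and 3D\\ under Noisy Primitive Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an algorithm examines its input only through sign tests of bounded-degree polynomials, and that each test errs independently with probability at most a known constant $p<1/2$. Goodrich and Sridhar showed that the convex hull of $n$ points in general position in 2D or 3D can still be computed on a CREW PRAM in $O(\log n)$ span and $O(n\log n)$ work, with high probability. We give a simpler proof. Our randomized 3D algorithm recurses on subproblems so small that their overlap need not be pruned, and each subproblem returns a certificate that can be checked without searching. Majority voting and noisy binary search are its only noise-tolerant subroutines. Our deterministic 2D algorithm sorts the points and then needs only majority voting.
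\end{abstract}

\section{Introduction}

A geometric algorithm learns about its input by asking questions such as which side of a plane a point lies on. In the noisy primitives model, each answer is wrong with probability at most $p<1/2$, independently of the others. Asking every question $\Theta(\log n)$ times removes the noise with high probability (w.h.p.), but it raises the work of an optimal convex hull algorithm to $\Theta(n\log^2 n)$. Goodrich and Sridhar~\cite{GS} proved that this loss can be avoided in two and three dimensions, even in logarithmic span. This paper proves their theorem with much less machinery.

\paragraph{Related Prior Work.}
Feige, Raghavan, Peleg, and Upfal~\cite{FRPU} gave optimal algorithms for noisy searching and sorting, and Leighton, Ma, and Plaxton~\cite{LMP} gave a deterministic optimal parallel sort. Eppstein, Goodrich, and Sridhar~\cite{EGS} brought the model to sequential computational geometry by means of random walks in search DAGs.

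The 3D algorithm of~\cite{GS}, which is the only earlier proof that we know, adapts the sampling algorithm of Reif and Sen~\cite{RS}. It selects samples by polling. It controls the total size of its subproblems with the pruning method of Amato, Goodrich, and Ramos~\cite{AGR}, which requires noisy 2D hulls and noisy sorting. Wrong recursive answers are repaired by failure sweeping~\cite{GG,MV}. To detect them, the algorithm builds a noise-tolerant Kirkpatrick hierarchy in parallel and searches it with the walks of~\cite{EGS}. To afford the repairs, it uses a further size-reduction procedure.

\paragraph{Our Results.}
For inputs in general position, we obtain $O(\log n)$ span and $O(n\log n)$ work on a CREW PRAM, with a correct answer w.h.p. The algorithm is deterministic for 2D hulls (Theorem~\ref{thm:2d}) and randomized for 3D hulls and halfspace intersections (Theorem~\ref{thm:3d}). These are the bounds of Theorems~4 and~9 of~\cite{GS}. As in that paper, the 3D primitives include comparisons of constructed points as well as orientation tests. Three observations shorten the 3D proof.
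\begin{enumerate}
\item \emph{Small subproblems need no pruning.} We reduce to subproblems of size at most $n^\delta$ and total size at most $Cn$, where $C$ does not depend on $\delta$. With $\delta=1/(2C)$, the work bound halves from each level of recursion to the next. Failed subproblems are also small enough for plain brute force.
\item \emph{One search evaluates many samples.} Locating the points once with respect to the union of $O(\log n)$ candidate samples gives the exact quality of every candidate. This replaces polling.
\item \emph{Certificates pass up the recursion.} An interior point is already interior to the sample or to a subproblem that contains it (Lemma~\ref{lem:local}). So every discarded point comes with an enclosing tetrahedron, and verification needs no point-location structure.
\end{enumerate}

The remaining ingredients are borrowed. Failure sweeping under noise and the decomposition into cones follow~\cite{GS,RS}. The sampling estimate is that of Clarkson and Shor~\cite{CS}, and growing one global sample in stages is a known device; see, e.g., Clarkson, Cole, and Tarjan~\cite{CCT}. The search structure is due to Dobkin and Lipton~\cite{DL} and is also used in~\cite{GS,RS}. The convexity check is due to Mehlhorn et al.~\cite{M}. We prove each of these in the form that we need, and we invoke no lemma of~\cite{GS} and no existing hull algorithm.

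\section{Preliminaries}

\paragraph{Noisy Geometric Primitives.}
A \emph{test} asks whether a polynomial of bounded degree in the coordinates of $O(1)$ input objects is positive. Each answer is wrong with probability at most $p$, independently, where $p<1/2$ is a known constant. Points constructed from the input by rational expressions of constant size are stored symbolically, and comparing them takes $O(1)$ tests. Operations on indices and counts are exact, and a processor can draw a random integer from a polynomial range in one step. \emph{Span} counts parallel steps and \emph{work} counts operations.

In the plane, general position means distinct $x$-coordinates and no three collinear points. In space, it means no four coplanar points. For halfspaces, it means that any three bounding planes meet in exactly one point and no four meet.

By w.h.p.\ we mean with failure probability at most $n^{-c}$, for any prescribed constant $c$. Hidden constants may depend on $c$ and $p$. Polynomially many such events hold together w.h.p., and we use this union bound without comment.

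\paragraph{Standard Tools.}
We use the following facts.
\begin{itemize}
\item An \emph{amplified test}, the majority of $\Theta(\log n)$ trials of a test, is correct w.h.p.\ and takes $O(\log n)$ work and $O(\log\log n)$ span.
\item \emph{Noisy binary search}~\cite{FRPU}: using noisy comparisons, one processor can locate a value in a sorted list of length $n^{O(1)}$ in $O(\log n)$ time, w.h.p.
\item On $N$ exact values, prefix sums take $O(N)$ work and sorting takes $O(N\log N)$ work, both in $O(\log N)$ span~\cite{Cole}. We use them to group records, remove duplicates, and allocate processors.
\item \emph{Chernoff bound}: a sum $X$ of independent indicators satisfies $\Pr[X\ge t]\le 2^{-t}$ for $t\ge 6E[X]$.
\end{itemize}

\paragraph{Erroneous Executions.}
Our routines consist of sorts, prefix sums, and parallel loops whose iterations write to separate cells. We bound array sizes and step counts assuming that the high-probability events occur. A routine that is about to exceed a bound, or that meets malformed data, stops with empty output. An error can therefore spoil an answer, but it cannot cause a write conflict or extra cost.

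\section{Failure Sweeping without Pruning}

Failure sweeping checks the answers of the recursive calls and recomputes the few that are wrong. The following version lets the total problem size grow by a constant factor at every level.

\begin{lemma}\label{lem:sweep}
Fix constants $C\ge5$, $\delta=1/(2C)$, and $0<\varepsilon<\delta$. Suppose that a problem admits the following routines, each of which has $O(\log n)$ span and is correct w.h.p.\ in $n$.
\begin{description}
\item[Split.] For large $n$, in $O(n\log n)$ work, an instance of size $n$ yields subproblems of sizes between $n^\varepsilon$ and $n^\delta$ and of total size at most $Cn$.
\item[Combine.] In $O(n\log n)$ work, correct solutions of these subproblems yield a solution of the instance.
\item[Check.] A claimed solution of an instance of size $m\le n$ can be checked in $O(m\log n)$ work.
\item[Brute force.] An instance of size $m\le n$ can be solved in $O(m^5\log n)$ work.
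\end{description}
Then the problem can be solved in $O(\log n)$ span and $O(n\log n)$ work, w.h.p.
\end{lemma}

\begin{proof}
We may assume that the desired exponent $c$ is at least $1/\varepsilon$. If $n$ is below a large constant, use brute force. Otherwise, split the instance, solve the subproblems recursively in parallel, and check their answers. Stop if more than $\sqrt n$ answers are rejected. If not, recompute the rejected ones by brute force and combine. Each recursive call tunes its routines to its own input size.

We show by induction that a call of size $n$ fails with probability at most $n^{-c}$. Given a correct split, there are at most $Cn^{1-\varepsilon}\le n$ subproblems. They fail independently, each with probability at most $n^{-\varepsilon c}\le1/n$. By the Chernoff bound, more than $\sqrt n$ fail with probability at most $2^{-\sqrt n}$. The call itself runs at most $2n+2$ routines, which we tune to err with probability at most $n^{-c-2}$ each. For large $n$, these probabilities sum to at most $n^{-c}$.

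The checks cost $O(n\log n)$ work. So do the recomputations, since $\sqrt n\cdot n^{5\delta}\le n$. Thus, apart from recursion, a call takes at most $An\log n$ work for some constant $A$. If the subproblems have sizes $m_i$, induction gives
\[
W(n)\le An\log n+\sum_i 2Am_i\log m_i\le An\log n+2A\cdot Cn\cdot\delta\log n=2An\log n.
\]
The span satisfies $T(n)\le T(n^\delta)+O(\log n)$, so it is $O(\log n)$.
\end{proof}

The constant $A$ may depend on $\delta$ in any way. Only $C$ must be fixed before $\delta$ is chosen.

\section{A Deterministic 2D Hull Algorithm for CREW PRAM}

In the plane, no sweeping is needed. After sorting, $O(n)$ tests in $O(\log\log n)$ rounds suffice, so we can amplify all of them. The merging scheme follows noise-free algorithms for sorted points~\cite{AG,BSV}. Section~\ref{sec:3d} does not depend on this section.

\begin{theorem}\label{thm:2d}
With noisy primitives, a deterministic CREW PRAM algorithm computes the convex hull of $n$ points in general position in the plane in $O(\log n)$ span and $O(n\log n)$ work, w.h.p.
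\end{theorem}

\begin{proof}
The deterministic algorithm of~\cite{LMP} sorts with noisy comparisons in $O(\log n)$ steps on $n$ EREW processors, with polynomially small failure probability. Use it to sort by $x$-coordinate. Running it $O(1)$ times and checking adjacent pairs with amplified tests gives any desired exponent $c$.

By symmetry, it suffices to find the upper hull. We maintain blocks of $b$ consecutive points (the last may be shorter), each with its upper chain in an array. Initially $b=1$. While $b<n$, a stage merges groups of $g=\max\{2,\lceil b^{1/4}\rceil\}$ consecutive blocks. A $g$-ary search of a chain takes $O(1)$ rounds of $g$ probes. One such search on edge slopes, followed by an orientation test, decides whether a chain has a vertex above a given line.

Consider an edge $uv$ of a chain, with $u$ on the left. If a later block of the group has a point above the line $uv$, then $v$ is not on the merged chain, and we delete it. If an earlier block has such a point, we delete $u$. By convexity, edges of the first kind form a suffix of the chain and edges of the second kind form a prefix. Two $g$-ary searches, whose probes each query at most $g$ chains, therefore find all deletions. This takes $O(1)$ rounds and $O(g^3)$ tests per block.

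The survivors of a block are consecutive. If there are at least two, no point of the group is above the line of an edge between them, so all of them are on the merged chain. Hence a merged edge between two blocks joins the last survivor of one to the first survivor of the other. To decide whether a lone survivor stays, we test it against the $O(g^2)$ such segments that span its block. Prefix sums within each group then compact the chain.

A stage uses $O(ng^3/b)=O(n/b^{1/4})$ amplified tests, $O(n)$ other work, and $O(\log b+\log\log n)$ span. The next block size is at least $\max\{2b,b^{5/4}\}$. So there are $O(\log\log n)$ stages, $O(n)$ amplified tests in all, and the values of $\log b$ sum to $O(\log n)$.
\end{proof}

\section{A Randomized 3D Hull Algorithm for CREW PRAM}\label{sec:3d}

\paragraph{Outline of Our Algorithm.}
Let $P$ be a set of $n\ge4$ points in general position. A \emph{witness} for $q\in P$ consists of four points of $P$ whose tetrahedron has $q$ in its interior. By Carath\'eodory's theorem and general position, if $q$ is interior to $\conv S$ for some $S\subseteq P$, then it has a witness in $S$. A \emph{certified hull} of $P$ is the list of hull facets, as triples in counterclockwise order seen from outside, together with a witness for every point that is not a hull vertex. We supply the four routines of Lemma~\ref{lem:sweep} for the problem of computing a certified hull.

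Let $B$ consist of the first four points of $P$, and put the origin at their centroid. For $B\subseteq S\subseteq P$, we call the facets of $\conv S$ the \emph{facets of $S$}. There are fewer than $2|S|$ of them. We identify a facet with the vector $v$ for which its plane is $\{x:v\cdot x=1\}$.

\paragraph{Checking and Brute-force Recomputation.}
These two routines use only amplified tests.

\begin{lemma}\label{lem:check}
For $m\le n$ points, a certified hull can be computed in $O(m^5\log n)$ work, and a claimed one can be checked in $O(m\log n)$ work. Both routines have $O(\log n)$ span and are correct w.h.p.\ in $n$.
\end{lemma}

\begin{proof}
To compute it, test every point against every triple and every tetrahedron. To check it, place the origin as above and verify the following conditions.
\begin{enumerate}
\item[(i)] There are between $1$ and $2m$ triangles $(a,b,d)$ on the given points, each with $\det(a,b,d)>0$. Every directed edge that occurs does so exactly once, as does its reverse.
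\item[(ii)] When two triangles share an edge, the third corner of each is strictly on the origin's side of the plane of the other.
\item[(iii)] The ray from the origin through the centroid of the first triangle meets no other triangle.
\item[(iv)] Every point that is not a corner comes with a valid witness.
\end{enumerate}
This takes $O(m)$ amplified tests and $O(1)$ exact sorts. A certified hull clearly passes. The converse is essentially the criterion of~\cite{M}, and we prove it in Appendix~\ref{app:check}.
\end{proof}

\paragraph{Cells and Conflict Lists.}
The \emph{conflict list} of a vector $v$ is $K(v)=\{q\in P:v\cdot q\ge1\}$. For a sample $R$ with $B\subseteq R\subseteq P$, let $w(R)$ be the total length of the conflict lists of its facets. The polar polytope
\[
R^*=\{v: v\cdot a\le1\text{ for all }a\in R\}
\]
is bounded and has the origin in its interior. Its vertices are the facets of $R$, and each lies on three of its 2-faces. A point $q$ is interior to $\conv R$ if and only if $v\cdot q<1$ for all $v\in R^*$.

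Triangulate each 2-face of $R^*$ as a fan from the vertex with the shortest conflict list, and join each triangle to the origin. This covers $R^*$ by at most $4|R|$ closed tetrahedra, the \emph{cells} of $R$. For a cell $\Delta$, let $P_\Delta$ be the union of the conflict lists of its three nonzero vertices. By convexity,
\begin{equation}\label{eq:cover}
K(v)\subseteq P_\Delta\qquad\text{for every }v\in\Delta.
\end{equation}
In a fan, each vertex other than the apex is in at most two triangles. In each triangle, the apex's list is no longer than the average of the other two. A fan therefore contributes at most three times the total list length of its vertices, and so
\begin{equation}\label{eq:total}
\sum_\Delta|P_\Delta|\le 9\,w(R).
\end{equation}

The next lemma says that both facets and witnesses can be found cell by cell.

\begin{lemma}\label{lem:local}
Let $B\subseteq R\subseteq S\subseteq P$. For each cell $\Delta$ of $R$, let $S_\Delta$ satisfy $B\cup(S\cap P_\Delta)\subseteq S_\Delta\subseteq S$.
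\begin{enumerate}
\item[(a)] A vector is a facet of $S$ if and only if, for some $\Delta$, it is a facet of $S_\Delta$ and lies in $\Delta$.
\item[(b)] If $q\in P$ is interior to $\conv S$ but not to $\conv R$, then for some $\Delta$ it belongs to $P_\Delta$ and is interior to $\conv S_\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every facet of $S$ lies in $R^*$, and hence in a cell. For $v\in\Delta$, the sets $S$ and $S_\Delta$ have the same points in $K(v)$, by~\eqref{eq:cover}. So $v$ is a facet of both or of neither.

(b) The set $D=\{v\in R^*:v\cdot q\ge1\}$ is compact and nonempty. Choose $v\in D$ to minimize $\varphi(v)=\max_{a\in S}v\cdot a$. Since $q$ is interior to $\conv S$, we have $\varphi(v)>v\cdot q\ge1$. Let $\Delta$ be a cell containing $v$. Then $q\in P_\Delta$ by~\eqref{eq:cover}.

Suppose that $q$ is not interior to $\conv S_\Delta$. Then some $u$ has $u\cdot q\ge1$ and $u\cdot a\le1$ for all $a\in S_\Delta$. Put $v'=(1-t)v+tu$ for a small $t>0$. For $a\in S\setminus S_\Delta$, we have $v\cdot a<1$ by~\eqref{eq:cover}, and so $v'\cdot a<1$. For $a\in S_\Delta$, we have $v'\cdot a\le(1-t)\,v\cdot a+t$, which is less than $\varphi(v)$, and is at most $1$ if $a\in R$. Finally, $v'\cdot q\ge1$. Thus $v'\in D$ and $\varphi(v')<\varphi(v)$, a contradiction.
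\end{proof}

\paragraph{Growing a Good Sample.}
Let $k=\lceil n^\varepsilon\rceil$, where $\varepsilon>0$ is a constant to be chosen later, and assume that $n$ is large. Call $R$ \emph{$r$-good} if
\[
|R|\le9r,\qquad w(R)\le300n,\qquad\text{and}\qquad |K(v)|\le kn/r\ \text{ for every facet $v$ of $R$.}
\]
The following lemma assumes nothing about the conflict lists of the old sample. This is why the constant $300$ does not compound as the sample grows.

\begin{lemma}\label{lem:sample}
Let $B\subseteq R\subseteq P$ and $|R|\le r\le n$. Form $R'$ by adding each point of $P$ to $R$ independently with probability $\rho=r/n$. Then $R'$ is $r$-good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Consider a triple of $P$ whose plane misses the origin and has no point of $R$ strictly beyond it. Say that $j\le3$ of its points are outside $R$ and that $x$ points of $P$ are strictly beyond it. Its conflict list has length $x+3$, and it is a facet of $R'$ with probability $\rho^j(1-\rho)^x$. Since $1-\rho\le(1-\rho/2)^2$ and $x(1-\rho/2)^x\le xe^{-\rho x/2}\le1/\rho$,
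\[
x\,\rho^j(1-\rho)^x\le\frac8\rho\,(\rho/2)^j(1-\rho/2)^x.
\]
Summed over all such triples, the right side is $8/\rho$ times the expected number of facets when we sample at rate $\rho/2$. That expectation is at most $2(r+r/2)=3r$. Also, $R'$ has at most $4r$ facets in expectation. Hence $E[w(R')]\le24r/\rho+12r\le36n$.

By Markov's inequality, each of the first two conditions of goodness fails with probability at most $1/8$. The third fails with probability at most $n^3e^{-\rho(k/\rho-3)}\le n^3e^{3-k}\le1/4$.
\end{proof}

Noisy binary search enters only through the next lemma.

\begin{lemma}\label{lem:search}
Given $T\subseteq P$, we can build a structure with $|T|^{O(1)}$ \emph{representative} points in $O(\log n)$ span and $O(|T|^{O(1)}\log n)$ work. Given $q\in P$, one processor can then find, in $O(\log n)$ time, a representative that has the same sign ($+$, $0$, or $-$) as $q$ with respect to every plane spanned by $T$. Both steps are correct w.h.p., and the exponents are absolute constants.
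\end{lemma}

\begin{proof}
This is the slab method of~\cite{DL}; see Appendix~\ref{app:search}.
\end{proof}

Call a sample $R$ \emph{processed} if we have its facets, their conflict lists, and a witness for every point of $P$ interior to $\conv R$.

\begin{lemma}\label{lem:grow}
There is an absolute constant $\beta\ge2$ with the following property. From a processed $r$-good sample $R$ with $r\le n/k^\beta$, we can compute a processed $kr$-good sample in $O(\log n)$ span and $O(n\log n)$ work, w.h.p.
\end{lemma}

\begin{proof}
Using exact sorts and prefix sums, form the cells of $R$ and their lists $P_\Delta$. There are at most $36r$ lists, each of length at most $3kn/r$. By~\eqref{eq:total}, their total length is $O(n)$. Then perform four steps.

\emph{1. Draw candidates.} Apply Lemma~\ref{lem:sample} independently $\ell=\Theta(\log n)$ times, with $kr\ge9r$ in place of $r$. W.h.p., one of the resulting samples $R_1,\dots,R_\ell$ is $kr$-good. Let
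\[
T_\Delta=B\cup\bigl(P_\Delta\cap(R_1\cup\dots\cup R_\ell)\bigr).
\]
At most nine points of $P_\Delta$ are in $R$. The others are drawn independently, and the expected number drawn is at most $(3kn/r)(\ell kr/n)=3k^2\ell$. By the Chernoff bound, $|T_\Delta|\le k^3$ for every $\Delta$, w.h.p.

\emph{2. Search once.} For each $\Delta$, apply Lemma~\ref{lem:search} to $T_\Delta$ and query it with every point of $P_\Delta$. Sort $P_\Delta$ into \emph{groups} by representative, and record the size of each group.

\emph{3. Choose a candidate.} For each $\Delta$ and $j$, find the facets of $R_j\cap T_\Delta$ by brute force, and keep those that lie in $\Delta$. Sort to retain one copy of each for each $j$. By Lemma~\ref{lem:local}(a), we now have the facets of every $R_j$. A facet $v$ found in $\Delta$ has its plane spanned by $T_\Delta$. So, by~\eqref{eq:cover}, $K(v)$ is the union of the groups of $P_\Delta$ whose representatives $y$ satisfy $v\cdot y\ge1$. Adding their sizes gives $|K(v)|$ without writing out the list. We can therefore select a $kr$-good candidate $R'$.

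\emph{4. Process it.} Write out the conflict lists of $R'$, at most $300n$ entries, by copying groups. Test each representative against every tetrahedron of its set $T_\Delta$. A tetrahedron with the representative in its interior is a witness for the whole group. By Lemma~\ref{lem:local}(b), this gives a witness to every point of $P$ interior to $\conv R'$ but not to $\conv R$. Sort the old and new witnesses to keep one per point.

Each step has $O(\log n)$ span. Drawing the candidates, performing the $O(n)$ searches, and handling the lists take $O(n\log n)$ work. Everything else concerns only the sets $T_\Delta$, their representatives, and the $\ell\le k$ candidates. It therefore takes $O(k^\beta\log n)$ work per cell for an absolute constant $\beta\ge2$. Over all cells, this is $O(rk^\beta\log n)=O(n\log n)$.
\end{proof}

\paragraph{Completing the Algorithm.}
Constantly many applications of Lemma~\ref{lem:grow} give the split that we need.

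\begin{theorem}\label{thm:3d}
With noisy primitives, a randomized CREW PRAM algorithm computes the convex hull of $n$ points, or the intersection of $n$ halfspaces, in general position in $\mathbb R^3$ in $O(\log n)$ span and $O(n\log n)$ work, w.h.p.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:sweep} with $C=3000$, $\delta=1/6000$, and $\varepsilon=\delta/(\beta+2)$. Lemma~\ref{lem:check} provides the check and the brute-force routine.

\emph{Split.} The set $B$ is $1$-good and can be processed with $O(n)$ amplified tests. Starting from it, apply Lemma~\ref{lem:grow} as long as $r\le n/k^\beta$. After at most $1/\varepsilon$ applications, we have a processed $r$-good sample $R$ with $n/k^\beta<r\le n/k$. For each cell $\Delta$ of $R$, let the subproblem $S_\Delta$ consist of $P_\Delta$ and the first $k$ points of $P$, which include $B$. For large $n$,
\[
n^\varepsilon\le|S_\Delta|\le 3k^{\beta+1}+k\le n^\delta
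\qquad\text{and}\qquad
\sum_\Delta|S_\Delta|\le 9\cdot300n+36rk\le Cn.
\]

\emph{Combine.} Given certified hulls of the sets $S_\Delta$, keep the facets of each $S_\Delta$ that lie in $\Delta$. This takes $O(n)$ amplified tests. By Lemma~\ref{lem:local} with $S=P$, these are the facets of $P$, and every interior point has a witness from the processed sample or from a subproblem. Sorting removes duplicates and leaves a certified hull of $P$.

Lemma~\ref{lem:sweep} now proves the theorem for hulls. One more sort, of the edges, gives the adjacencies between facets.

For halfspaces, put the origin at an interior point of the intersection. Such a point is assumed to be given in~\cite{GS}; Appendix~\ref{app:interior} finds one, or reports an empty intersection, within our bounds. Write the halfspaces as $a\cdot x\le1$ for $a\in P$. Then $P\cup\{0\}$ is in general position, and we compute its hull. By polarity, the faces of the intersection correspond, with incidences reversed, to the faces of this hull that do not contain the origin.
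\end{proof}

\section{Discussion}

The 3D hull theorem follows from one recursion, a linear-size certificate, and noisy binary search. The constants in our proof are very large, because $\delta$ is very small, so we make no claim of practicality. The search structure is the main use of tests beyond orientation tests. It would be interesting to find an equally short proof that uses orientation tests alone.

\appendix

\section{Deferred Details for the 3D Algorithm}

\subsection{Correctness of the Check in Lemma~\ref{lem:check}}\label{app:check}

Assume (i)--(iv), and consider the closed cones from the origin over the triangles. Call a segment \emph{generic} if it misses the rays from the origin through the corners, and its endpoints lie on no plane spanned by the origin and an edge. Almost every segment is generic.

By (i), the two cones at an edge lie on opposite sides of their common face. So a generic segment enters one cone whenever it leaves another, and almost all points lie in the same number of cones. By (iii), this number is $1$ near the centroid of the first triangle. Hence the cones cover space and have disjoint interiors.

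Define $\psi(x)=v\cdot x$ inside the cone of the triangle whose plane is $v\cdot x=1$. Along a generic segment, $\psi$ extends to a continuous piecewise linear function. By (ii), its slope increases at every change of cone, so it is convex. Starting the segment in the cone of $v$, we get $v\cdot y\le\psi(y)$ for almost all $y$. Letting $y$ approach a corner $a$ within the cone of a triangle at $a$ gives $v\cdot a\le1$.

By (iv), every hull vertex is a corner. Thus the plane of every triangle supports the hull, and by general position the triangle is a facet. Since the cones cover space, no facet is missing. The corners are therefore exactly the hull vertices, and (iv) supplies witnesses for all other points. \qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

We prove the statement for the signs of any $N$ affine functions on $\mathbb R^d$, with $N^{O(1)}$ in place of $|T|^{O(1)}$, by induction on $d\le3$. The lemma is the case $d=3$, $N\le|T|^3$. For $d=0$, one representative suffices.

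For $d\ge1$, write a point as $(x,z)$ with $x\in\mathbb R^{d-1}$. Each function either does not involve $z$ or is a nonzero multiple of $z-h_i(x)$ for an affine function $h_i$. Recursively build the structure for the functions of the first kind together with all differences $h_i-h_j$. For each of its representatives $y$, order the values $h_i(y)$ by comparing all pairs with amplified tests. Create representatives $(y,z)$ with $z$ at each of these values, midway between consecutive values, and one unit beyond each end. If there are no functions $h_i$, take $z=0$.

Given a query $(x,z)$, first find the representative $y$ of $x$. The values $h_i(x)$ have the same order as the values $h_i(y)$, including ties. A noisy binary search and $O(1)$ amplified tests for equality locate $z$ among them, and we return the representative above $y$ in the same position.

There are at most three levels of induction. Hence all sizes are fixed polynomials in $N$, and every quantity compared is an expression of constant size in $O(1)$ input points. \qed

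\subsection{Finding an Interior Point}\label{app:interior}

This subsection is needed only for halfspaces given without an interior point. It is Clarkson's reweighting method~\cite{C} with a large multiplier, as in~\cite{AKZ}.

By general position, the intersection of the halfspaces $a_i\cdot x\le b_i$ is either empty or has an interior point. The latter holds if and only if the $n+1$ constraints $t\ge1$ and $b_it-a_i\cdot z\ge1$ have a solution $(z,t)\in\mathbb R^4$, and then $z/t$ is interior. A feasible set of constraints has a unique solution of least norm, its \emph{optimum}. By the optimality conditions and Carath\'eodory's theorem, this is also the optimum of at most four of the constraints, and it is the point of least norm at which those are tight. So $N$ constraints have $O(N^4)$ candidate optima, and can be solved by brute force with $O(N^8)$ amplified tests. Using Helly's theorem in the infeasible case, fix a set $G$ of at most five constraints that is infeasible or has the same optimum as the whole system.

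Let $h=\lceil n^{1/16}\rceil$ and give each constraint weight $1$. In each round, draw $h^2$ constraints independently in proportion to their weights, and find their optimum $y$ by brute force. If they are infeasible, report an empty intersection. If $y$ satisfies all $n+1$ constraints, return it. Otherwise, multiply the weight of each violated constraint by $h$. A round takes $O(\log n)$ span and $O(n\log n)$ work.

A candidate that violates more than a $1/h$ fraction of the weight satisfies the sample with probability at most $e^{-h}$. There are $O(n^4)$ candidates, so w.h.p.\ a round at most doubles the total weight. In every round that does not stop, $y$ violates a member of $G$. Otherwise $y$ would satisfy $G$ with norm at most that of the true optimum, and would equal it. After $j$ such rounds, we therefore have $h^{j/5}\le2^j(n+1)$. For large $n$ this gives $j=O(1)$, and for small $n$ we use brute force. \qed

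\end{document}
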